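\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\textsf{E}}
\renewcommand{\P}{\textsf{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Structured Random Matrices near the Hard Edge]{Deviation Inequalities for the Smallest Singular Value of Structured Random Matrices near the Hard Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{barrier method, deviation inequality, hard edge, smallest singular value, variance profile}

\begin{abstract}
Let $A$ be an $N\times n$ matrix with independent centered entries of bounded kurtosis and an arbitrary variance profile. Suppose that the variances are at most $\sigma_*^2$, and that they sum to at least $\sigma_1^2$ in every column and to at most $\sigma_2^2<\sigma_1^2$ in every row. We bound the probability that the smallest singular value of $A$ falls below $\sigma_1-\sigma_2$ by $2N$ times a tail of Tracy--Widom type. The bound has the Tracy--Widom scale however close $\sigma_2$ is to $\sigma_1$, and it extends to independent rows that are linear images of vectors with such entries. For profiles with constant row sums and constant column sums, we deduce that the smallest singular value is $(1+o(1))(\sigma_1-\sigma_2)$ as soon as $\sigma_1^2-\sigma_2^2\gg\sigma_*^2\log N$. The order $\log N$ cannot be lowered in general.
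\end{abstract}

\maketitle

\section{Introduction and Main Result}

A structured random matrix is a matrix $A=(b_{ij}\xi_{ij})$ in which the $\xi_{ij}$ are independent centered variables of variance one and the $b_{ij}\ge 0$ are arbitrary scalars. Band matrices and random weightings of a fixed graph are typical examples. The spectral norm of such a matrix is well understood. Its expectation was determined up to constants for Gaussian and heavier-tailed entries in \cite{BvH,LvHY}, and Brailovskaya and van Handel \cite{BrvH2} bounded its upper tail at the Tracy--Widom scale for symmetric entries with Gaussian-dominated moments. Dai and Su \cite{DS} studied its deviations for $\alpha$-exponential entries. They applied their estimate to the smallest singular value
\[
s_n(A)=\inf_{\Vert x\Vert_2=1}\Vert Ax\Vert_2
\]
of an $N\times n$ matrix whose variances are all comparable and whose ratio $n/N$ is small.

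In this paper we study $s_n(A)$ itself for structured matrices, including those that are almost square. The relevant parameters are
\begin{equation}\label{Eq_profile}
\sigma_1^2=\min_j\sum_i b_{ij}^2,\qquad \sigma_2^2=\max_i\sum_j b_{ij}^2,\qquad \sigma_*=\max_{ij}b_{ij}.
\end{equation}
We first recall what is known.

Suppose that all $b_{ij}=1$, so that $\sigma_1-\sigma_2=\sqrt N-\sqrt n$, and that the entries are identically distributed. If $n/N$ tends to a number in $(0,1)$, then $s_n(A)\sim\sqrt N-\sqrt n$ by the theorems of Bai and Yin \cite{BY} and Tikhomirov \cite{Tik}. For symmetric subgaussian entries and $n/N$ bounded away from $1$, Feldheim and Sodin \cite{FS} showed that $s_n(A)^2$ has Tracy--Widom fluctuations on the scale
\begin{equation}\label{Eq_TW}
(\sqrt N-\sqrt n)^{4/3}(Nn)^{-1/6}.
\end{equation}
When $n/N\to1$, the lower edge of the spectrum approaches the hard edge $0$. Rudelson and Vershynin \cite{RV} proved that $\sqrt N-\sqrt{n-1}$ remains a lower bound up to a constant factor for subgaussian entries; see \cite{DF} for entries that are not identically distributed.

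For a general profile, the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel \cite{BBvH} gives, for Gaussian entries and comparable column sums,
\begin{equation}\label{Eq_free}
s_n(A)\ge\sigma_1-\sigma_2-C(\sigma_*\sigma_1)^{1/2}(\log N)^{3/4}
\end{equation}
with high probability. Bounded entries are covered in \cite{BrvH1}, with a larger error. Dumitriu and Zhu \cite{DZ} used the non-backtracking operator to reach sparse bipartite random graphs of logarithmic degree. They assume that each variance is polynomially small compared with the column sums, and their Bai--Yin law concerns a fixed aspect ratio.

A good test case is a matrix $(b_{ij})$ of zeros and ones with $d_1$ ones in each column and $d_2$ ones in each row, where $d_2<d_1\le 2d_2$. Here $\sigma_1-\sigma_2$ is of order $(d_1-d_2)/\sqrt{d_1}$. Thus \eqref{Eq_free} says nothing unless $d_1-d_2\gtrsim(d_1\log N)^{3/4}$. Even an additive error of order $\sigma_*$, the size suggested by concentration of measure, would require $d_1-d_2\gtrsim\sqrt{d_1}$. We shall show that $d_1-d_2\gg\log N$ is enough, whatever the pattern and however large $d_1$ is.

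Our argument needs only four moments, and it allows correlations within a row. Throughout the paper, $A$ is an $N\times n$ matrix, $N\ge n$, with independent rows $a_1^\top,\dots,a_N^\top$ that satisfy the following assumption.

\medskip
\noindent\textbf{(A)} \emph{We have $a_i=\Lambda_i\xi_i$, where $\Lambda_i$ is a deterministic real matrix and $\xi_i$ has independent centered real coordinates with variance one and fourth moments at most $\kappa$. Here $\kappa\ge3$.}
\medskip

Write $\Sigma_i=\E a_ia_i^\top$. These matrices need not commute. Let $\sigma_1>\sigma_2\ge\sigma_*>0$ be numbers such that
\begin{equation}\label{Eq_parameters}
\sum_{i}\Sigma_i\succeq\sigma_1^2I,\qquad \max_i\Tr\Sigma_i\le\sigma_2^2,\qquad \max_i\Vert\Sigma_i\Vert\le\sigma_*^2 .
\end{equation}
For $A=(b_{ij}\xi_{ij})$, the inequalities \eqref{Eq_parameters} hold with the values \eqref{Eq_profile}. Put
\[
\Delta=\sigma_1-\sigma_2,\qquad k=\frac{\sigma_1^2-\sigma_2^2}{\sigma_*^2}.
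\]
In the test case, $k=d_1-d_2$. Our main result is the following.

\begin{mytheo}\label{Theo_main}
Assume \textup{(A)} and \eqref{Eq_parameters}. Then for all $t\ge0$,
\[
\P\Big\{s_n(A)^2<\Delta^2-t\,\frac{(\sigma_*\Delta)^{4/3}}{(\sigma_1\sigma_2)^{1/3}}\Big\}\le 2N\exp(-ct^{3/2}),
\]
where $c>0$ depends only on $\kappa$.
\end{mytheo}

When all $b_{ij}=1$, the coefficient of $t$ is exactly \eqref{Eq_TW}, and $3/2$ is the exponent of the corresponding Tracy--Widom tail. In terms of relative error, the theorem reads as follows.

\begin{mycor}\label{Cor_main}
Assume \textup{(A)} and \eqref{Eq_parameters}. Then for $0<\varepsilon<1$,
\[
\P\{s_n(A)<(1-\varepsilon)\Delta\}\le2N\exp\Big(-c\,k\,\varepsilon^{3/2}\sqrt{\varepsilon+\sigma_2/\sigma_1}\Big),
\]
where $c>0$ depends only on $\kappa$. In particular, $\P\{s_n(A)<\Delta-\sigma_*t\}\le 2Ne^{-ct^2}$ for $t\ge0$.
\end{mycor}

For regular structures we also prove the matching upper bound on $s_n(A)$.

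\begin{mytheo}\label{Theo_limit}
Consider a sequence of matrices satisfying \textup{(A)} with a fixed $\kappa$, and \eqref{Eq_parameters} with $\sum_i\Sigma_i=\sigma_1^2I$ and $\Tr\Sigma_i=\sigma_2^2$ for all $i$. If $k/\log N\to\infty$, then
\[
\frac{s_n(A)}{\sigma_1-\sigma_2}\longrightarrow1\quad\text{in probability}.
\]
\end{mytheo}

\begin{myrem}
Section \ref{Section_discussion} gives Gaussian examples in which the conclusion of Theorem \ref{Theo_limit} fails whenever $k\le c\log N$. It also shows that the exponent in Corollary \ref{Cor_main} has the right order in $k$. If all $b_{ij}=1$, Theorem \ref{Theo_limit} gives $s_n(A)\sim\sqrt N-\sqrt n$ under a fourth moment bound whenever $N-n\gg\log N$.
\end{myrem}

\begin{myrem}
In the setting of \cite[Theorem 4.1]{DS} one may take $\sigma_1\asymp\sqrt N$, $\sigma_2=\sigma_1/2$ and $\sigma_*\asymp1$. Corollary \ref{Cor_main} then gives $\P\{s_n(A)<c\sqrt N\}\le2Ne^{-cN}$ for every $\alpha>0$. The order $N$ of this exponent cannot be improved, since a column of Weibull variables is short with probability at least $e^{-CN}$. In particular, the exponent $N^{\alpha/2}$ in \cite{DS} should be read as $N$ when $\alpha>2$.
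\end{myrem}

The proof adds the rows one at a time while keeping a resolvent under control. This is the barrier method of Batson, Spielman and Srivastava \cite{BSS}. It was brought to isotropic random vectors by Srivastava and Vershynin \cite{SV} and developed in \cite{Yas,CT,Sharp}. Moving the barrier in the direction of each covariance separately is an idea from Marcus, Spielman and Srivastava \cite{MSS}, and we use the trace exponential in the manner of Ahlswede and Winter \cite{AW}. The new ingredients are a determinantal supermartingale attached to each row (Lemma \ref{Lem_step}) and a self-improving estimate for rows taken in random order (Proposition \ref{Prop_key}). Iterating that estimate produces the Tracy--Widom scale.

\section{Preliminaries}

\subsection{Notations}
For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X\succ0$ means that $X$ is positive definite. A scalar in a matrix formula stands for that multiple of the identity. We write $\Vert X\Vert$ for the spectral norm and $x_+=\max(x,0)$. The letters $C,c,C_0,\dots$ denote positive constants that depend at most on $\kappa$; the values of $C$ and $c$ may change from line to line.

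\subsection{Moments of Quadratic Forms}
Apart from the independence of the rows, the next lemma is the only consequence of (A) that we use.

\begin{mylem}\label{Lem_cov}
Let $v=\Lambda\xi$ be as in \textup{(A)} and let $E=\E vv^\top$. For all $P,R\succeq0$,
\[
\Cov(v^\top Pv,\,v^\top Rv)\le\kappa\,\Vert E^{1/2}RE^{1/2}\Vert\Tr(EP).
\]
\end{mylem}

\begin{proof}
Put $P'=\Lambda^\top P\Lambda$ and $R'=\Lambda^\top R\Lambda$. The covariance equals
\[
2\Tr(P'R')+\sum_j(\E\xi_j^4-3)P'_{jj}R'_{jj}\le(\kappa-1)\Vert R'\Vert\Tr P'.
\]
Moreover $\Tr P'=\Tr(EP)$ and $\Vert R'\Vert=\Vert E^{1/2}RE^{1/2}\Vert$.
\end{proof}

\subsection{Trace and Chernoff Inequalities}

\begin{mylem}\label{Lem_trace}
Let $H$ be symmetric, and let $P_l\succeq0$ be finitely many matrices with $\sum_lP_l\preceq I$. For all real $x_l$,
\[
\Tr\exp\Big(H+\sum_lx_lP_l\Big)\le\Tr e^H+\sum_l(e^{x_l}-1)\Tr(e^HP_l).
\]
\end{mylem}

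\begin{proof}
After adjoining the matrix $I-\sum_lP_l$ with coefficient $0$, we may assume that $\sum_lP_l=I$. The logarithm is operator concave, so Jensen's operator inequality \cite{HP} gives $\sum_lx_lP_l\preceq\log\sum_le^{x_l}P_l$. Now use the monotonicity of $\Tr\exp$ and the Golden--Thompson inequality $\Tr e^{H+H'}\le\Tr(e^He^{H'})$.
\end{proof}

The following is a standard form of the matrix Chernoff inequalities.

\begin{mylem}[Theorem 1.1 in \cite{Tropp1} and Theorem 2.2 in \cite{Tropp2}]\label{Lem_chernoff}
Let $0\preceq E_i\preceq I$ be finitely many $n\times n$ matrices. Let $J$ be a random set of indices, chosen either by independent selection or uniformly among the sets of a given size. Put $W=\sum_{i\in J}E_i$, and let $m_-$ and $m_+$ be the smallest and largest eigenvalues of $\E W$. For $y>0$,
\[
\P\{\lambda_{\max}(W)\ge m_++y\}\le ne^{-y^2/(2m_++y)},\qquad
\P\{\lambda_{\min}(W)\le m_--y\}\le ne^{-y^2/(2m_-)}.
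\]
\end{mylem}

\begin{mycor}\label{Cor_order}
Let $0\preceq E_1,\dots,E_N\preceq I$ be $n\times n$ matrices, $n\le N$, whose sum is a positive multiple of $I$. Let $\pi$ be a uniform random permutation and $W_j=\sum_{i>j}E_{\pi(i)}$. If $u\ge\log(2N)$, then with probability at least $1-e^{-u}$,
\[
W_j\succeq\tfrac14\Vert W_j\Vert-12u\qquad\text{for all }0\le j\le N.
\]
\end{mycor}

\begin{proof}
For $j<N$ we have $\E W_j=mI$ for some $m>0$. By Lemma \ref{Lem_chernoff}, $m/2-9u\preceq W_j\preceq2m+9u$ outside an event of probability $2ne^{-3u}$. These two bounds imply the claim for this $j$, and $2nNe^{-3u}\le e^{-u}$.
\end{proof}

\subsection{Adding One Row}
From now on, $K=1280\kappa$. The next lemma says how much of the covariance of a row can be removed from a positive definite matrix when the row itself is added.

\begin{mylem}\label{Lem_step}
Let $v$ and $E$ be as in Lemma \ref{Lem_cov}. Let $B\succ0$ and $\delta>0$ be deterministic, and put
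\[
G=B^{-1},\qquad\Gamma=E^{1/2}GE^{1/2},\qquad h=\Tr\Gamma,\qquad\gamma=\Vert\Gamma\Vert.
\]
If $0\le r\le(2-\delta-h-K\gamma)_+$, then $B'=B-rE+\delta^{-1}vv^\top$ is positive definite, and its inverse $G'$ has the following properties.
\begin{enumerate}
\item[(a)] For every $U\succeq0$, $\ \E\det(I+UG')\le\det(I+UG)$.
\item[(b)] For every $0\preceq U\preceq B$, $\ \E\exp\Tr\big(U(G'-G)\big)\le1+K\gamma\Tr(UGEG)$.
\end{enumerate}
\end{mylem}

\begin{proof}
If $r=0$, then $G'\preceq G$ and there is nothing to prove. Let $r>0$. Then $h<2$, $r<2$ and $r\gamma\le4/K\le1/2$, so $\tilde B=B-rE\succeq B/2$. Define $\tilde G,\tilde h,\tilde\gamma$ from $\tilde B$ as $G,h,\gamma$ were defined from $B$. We have
\[
\tilde GE^{1/2}=GE^{1/2}(I-r\Gamma)^{-1},\qquad \tilde G-G=rGE^{1/2}(I-r\Gamma)^{-1}E^{1/2}G.
\]
It follows that
\begin{equation}\label{Eq_tilde}
\tilde\gamma\le2\gamma,\quad\tilde h\le h+8\gamma\le4,\quad\tilde G-G\preceq r\tilde GE\tilde G,\quad\tilde GE\tilde G\preceq4GEG.
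\end{equation}
Put $q=v^\top\tilde Gv$ and $f(q)=(2-\delta-q)_+$. Since $1/x\ge2-x$ for $x>0$, we have $f(q)\le1/(\delta+q)$. For every $P\succeq0$, Lemma \ref{Lem_cov} and \eqref{Eq_tilde} give
\begin{equation}\label{Eq_gain}
\E\big[v^\top Pv\,f(q)\big]\ge\big(2-\delta-\tilde h-\kappa\tilde\gamma\big)\Tr(EP)\ge r\Tr(EP).
\end{equation}

(a) Take $P=\tilde G-(\tilde B+U)^{-1}\succeq0$. We have $\det(I+UG')=\det(B'+U)/\det B'$, so the rank-one determinant formula gives
\[
\det(I+UG')=\det(I+U\tilde G)\Big(1-\frac{v^\top Pv}{\delta+q}\Big).
\]
For $s\ge0$ let $\psi(s)=\log\det(\tilde B+sE+U)-\log\det(\tilde B+sE)$. Then $\psi'(0)=-\Tr(EP)$, and \eqref{Eq_gain} yields $\E\det(I+UG')\le\exp(\psi(0)+r\psi'(0))$. The function $\psi$ is convex. Indeed, $\psi''(s)=\Tr X_1^2-\Tr X_2^2$, where
\[
X_1=E^{1/2}(\tilde B+sE)^{-1}E^{1/2}\succeq X_2=E^{1/2}(\tilde B+sE+U)^{-1}E^{1/2}\succeq0.
\]
Hence $\psi(0)+r\psi'(0)\le\psi(r)=\log\det(I+UG)$.

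(b) Now take $P=\tilde GU\tilde G$. Since $U\preceq2\tilde B$, we have $P\preceq2\tilde G$. Put $p=v^\top Pv$, $\bar p=\Tr(EP)$ and $X=pf(q)$. Then $0\le X\le2$ and $\bar p\le2\tilde h$. By the Sherman--Morrison formula, \eqref{Eq_tilde} and \eqref{Eq_gain},
\[
\Tr\big(U(G'-G)\big)=\Tr\big(U(\tilde G-G)\big)-\frac p{\delta+q}\le r\bar p-X\le\E X-X.
\]
As $e^y\le1+y+2y^2$ for $y\le2$, the expectation in (b) is at most $1+2\Var X$. Write
\[
X-\bar pf(\tilde h)=(p-\bar p)f(q)+\bar p\big(f(q)-f(\tilde h)\big).
\]
The function $f$ is $1$-Lipschitz and bounded by $2$. Lemma \ref{Lem_cov} therefore gives
\[
\Var X\le8\Var p+2\bar p^2\Var q\le16\kappa\tilde\gamma\bar p+4\kappa\tilde\gamma\tilde h^2\bar p\le160\kappa\gamma\bar p.
\]
Finally, $\bar p\le4\Tr(UGEG)$ by \eqref{Eq_tilde}.
\end{proof}

\section{Proof of Theorem \ref{Theo_main}}

\subsection{A Self-improving Estimate}
Let $1\le\nu\le N$, and let $v_1,\dots,v_\nu\in\mathbb R^n$ be independent vectors as in (A) with covariances $E_i\preceq I$. Let $\delta_i>0$ and $B_0\succ0$ be deterministic and satisfy
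\begin{equation}\label{Eq_start}
\delta_i+\Tr(E_iB_0^{-1})\le1\qquad\text{for all }i.
\end{equation}
Let $\pi$ be an independent uniform permutation of $\{1,\dots,\nu\}$. For $0\le j\le\nu$ put
\[
S_j=B_0+\sum_{i\in\{\pi(1),\dots,\pi(j)\}}\big(\delta_i^{-1}v_iv_i^\top-E_i\big),\qquad w_j=\Big\Vert\sum_{i>j}E_{\pi(i)}\Big\Vert.
\]
The proposition says that if $S_j$ keeps a margin proportional to the remaining mass $w_j$ until that mass is about $D$, then the deficit at the end is only about $\sqrt D$.

\begin{myprop}\label{Prop_key}
Let $0<\lambda\le1$, $D>0$ and $u\ge\log(2N)$, and set
\[
\Omega=\{S_j\succeq\lambda(w_j-D)\text{ for all }0\le j<\nu\}.
\]
On an extension of the probability space there is a random matrix $B\succ0$ such that $\E\det(I+UB^{-1})\le\det(I+UB_0^{-1})$ for every deterministic $U\succeq0$, and
\[
\P\Big(\Omega\cap\Big\{S_\nu\not\succeq B-C\Big(\sqrt{Du}+\frac u\lambda\Big)\Big\}\Big)\le e^{-u}.
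\]
\end{myprop}

\begin{proof}
Let $C_0$ be a large universal constant. If $w_0\le C_0u$, we may take $B=B_0$, because $S_\nu\succeq B_0-w_0$. Assume that $w_0>C_0u$.

\emph{Step 1. The order of the rows.} Give row $i$ a clock that rings at time $\theta_i$. The $\theta_i$ are independent standard exponential variables, independent of the rows, and we realize $\pi$ as the order in which the clocks ring. Put
\[
J_t=\{i:\theta_i>t\},\qquad W(t)=\sum_{i\in J_t}E_i,\qquad S(t)=S_{\nu-|J_t|},\qquad m(t)=w_0e^{-t}.
\]
Define $t_1$ by $m(t_1)=C_0u$. Then $t_1\le\log N\le u$. Let $\mathcal R$ be the event that
\[
m(t)/2\le\Vert W(t)\Vert\le2m(t)\qquad\text{for all }t\le t_1.
\]
For fixed $t\le t_1$ we have $\frac23m(t)\le\Vert W(t)\Vert\le\frac32m(t)$ outside an event of probability $2ne^{-C_0u/18}$. The upper bound is Lemma \ref{Lem_chernoff}. The lower bound is the scalar case of that lemma, applied along a top eigenvector of $\sum_iE_i$. Use these bounds on a grid in $[0,t_1]$ with mesh at most $1/10$ and at most $10u+2$ points. Since $W(t)$ is decreasing, we get $\P(\mathcal R^c)\le e^{-2u}$ when $C_0$ is large.

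\emph{Step 2. The barrier process.} Put
\[
\mu=\min\{\lambda/4,\sqrt{u/D}\},\qquad\eta(t)=\mu\,m(t).
\]
Let $t_*$ be the first time in $[0,t_1]$ with $m(t)\le4D$, and let $t_*=t_1$ if there is none. We call $[0,t_*)$ the first phase and $[t_*,t_1]$ the second phase.

We define a right-continuous process $B_t$ starting from $B_0$. For its current value we write
\[
G=B_t^{-1},\qquad\Gamma_l=E_l^{1/2}GE_l^{1/2},\qquad h_l=\Tr\Gamma_l,\qquad\gamma_l=\Vert\Gamma_l\Vert,\qquad z_l=\delta_l+h_l-1.
\]
Define a rate $\iota$ and losses $\ell_l\in[-1,1]$ by
\[
\begin{array}{lll}
\iota=2K/\mu,&\quad\ell_l=\min\{1,(z_l+K\gamma_l)_+\}&\quad\text{in the first phase},\\[2pt]
\iota=4K\eta(t),&\quad\ell_l=\min\{1,z_l+K\gamma_l\}&\quad\text{in the second phase}.
\end{array}
\]
Between rings, $\frac d{dt}B_t=\iota I$. When clock $i$ rings, we add
\[
\delta_i^{-1}v_iv_i^\top-(1-\ell_i)E_i,
\]
where $\ell_i$ is evaluated just before the ring. Conditionally on the past, this is a step covered by Lemma \ref{Lem_step} with $r=1-\ell_i$. Hence $B_t\succ0$ at all times. We take $B=B_{t_1}$. Since $\det(I+UB_t^{-1})$ does not increase between rings, Lemma \ref{Lem_step}(a) gives the first assertion of the proposition.

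Let $L_t=\sum_{i\notin J_t}\ell_iE_i$, with each loss frozen at its value just before the ring. Then
\begin{equation}\label{Eq_balance}
B_t=S(t)+L_t+\int_0^t\iota(s)\,ds,\qquad\int_0^{t_1}\iota(s)\,ds\le\frac{2Ku}\mu+16K\mu D.
\end{equation}
It remains to bound $L_{t_1}$ from above.

Let $\zeta$ be the infimum of the times $t\le t_1$ at which either $\Vert W(t)\Vert>2m(t)$, or $t<t_*$ and $B_t\not\succeq\eta(t)$. Set $\zeta=t_1$ if there is no such time. In the first phase $L_t\succeq0$, so on $\Omega\cap\mathcal R$ we have
\[
B_t\succeq S(t)\succeq\lambda\big(m(t)/2-D\big)\ge\lambda m(t)/4\ge\eta(t)\qquad(t<t_*).
\]
Thus $\zeta=t_1$ on $\Omega\cap\mathcal R$.

\emph{Step 3. A potential for each row.} Let $g(x)=\log(1+e^x)$. For $l\in J_t$ define
\[
V_l=\begin{cases}\eta^{-1}g(\eta z_l)&\text{in the first phase},\\ \delta_l-1+\eta^{-1}\log\det(I+\eta\Gamma_l)&\text{in the second phase}.\end{cases}
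\]
This quantity serves as a forecast of the loss of row $l$. We always have $V_l\ge-1$. The first expression is at least $z_l$ and the second is at most $z_l$, so $V_l$ can only decrease when the phase changes.

Let $\dot V_l$ be the time derivative between rings. Let $V_l^{(i)}$ be the value that $V_l$ would take if clock $i$ rang now, and put
\[
R_{il}=\E_{v_i}\exp\big(\eta(V_l^{(i)}-V_l)\big),\qquad y_l=(\ell_l-V_l)_+\in[0,2].
\]
We claim that for $t<\zeta$ and $l\in J_t$,
\begin{equation}\label{Eq_drift}
2y_l+\dot V_l+\frac1\eta\sum_{i\in J_t\setminus\{l\}}(R_{il}-1)\le\frac{3K}\eta .
\end{equation}

Consider the first phase. Here $B_t\succeq\eta$, so $\gamma_i\le1/\eta$ for all $i$. Since $V_l\ge(z_l)_+$, we get $y_l\le K\gamma_l\le K/\eta$. Next, $\dot\eta=-\eta$, $\dot z_l=-\iota\Tr(E_lG^2)$ and $g(x)-xg'(x)\le\log2$. Hence
\[
\dot V_l\le\frac1\eta-\frac{2K}\mu\,g'(\eta z_l)\Tr(E_lG^2).
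\]
Let $z_l^{(i)}$ be the value of $z_l$ after a ring of clock $i$. Lemma \ref{Lem_step}(b) with $U=\eta E_l\preceq B_t$ gives
\[
R_{il}-1=g'(\eta z_l)\Big(\E_{v_i}e^{\eta(z_l^{(i)}-z_l)}-1\Big)\le Kg'(\eta z_l)\Tr(E_lGE_iG).
\]
As $W(t)\preceq2m(t)=2\eta/\mu$, the last term on the left of \eqref{Eq_drift} is at most $(2K/\mu)g'(\eta z_l)\Tr(E_lG^2)$. This cancels the negative term in the bound for $\dot V_l$, and \eqref{Eq_drift} follows.

Consider the second phase, where we use no lower bound on $B_t$. Lemma \ref{Lem_step}(a) with $U=\eta E_l$ gives $R_{il}\le1$. Let $x_a$ be the eigenvalues of $\eta\Gamma_l$, and put
\[
\Xi_1=\frac1\eta\sum_a\big(x_a-\log(1+x_a)\big),\qquad\Xi_2=\frac1\eta\sum_a\Big(\log(1+x_a)-\frac{x_a}{1+x_a}\Big).
\]
Both are nonnegative, and their sum is $\Xi=\eta^{-1}\sum_ax_a^2/(1+x_a)$. Since $x\le1+x^2/(1+x)$, we have $\gamma_l\le1/\eta+\Xi$. Therefore
\[
y_l\le\Xi_1+K\gamma_l\le\Xi_1+K\Xi+K/\eta.
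\]
The variation of $\eta$ contributes $\Xi_2$ to $\dot V_l$. Since $E_l\preceq I$, we have $\dot\Gamma_l=-\iota E_l^{1/2}G^2E_l^{1/2}\preceq-\iota\Gamma_l^2$. Thus
\[
\dot V_l=\Xi_2+\Tr\big((I+\eta\Gamma_l)^{-1}\dot\Gamma_l\big)\le\Xi_2-4K\Xi.
\]
Altogether $2y_l+\dot V_l\le(2-2K)\Xi+2K/\eta\le2K/\eta$, which proves \eqref{Eq_drift}.

\emph{Step 4. Combining the rows.} Put
\[
Y_t=L_t+\sum_{l\in J_t}V_lE_l,\qquad\Phi_t=\Tr e^{\mu Y_t/4},\qquad p_l=\Tr\big(e^{\mu Y_t/4}E_l\big)\ge0.
\]
By \eqref{Eq_start}, $V_l\le(\log2)/\eta(0)$ at time $0$. Hence $\Phi_0\le2n$. If clock $i$ rings from the state at a time $t<\zeta$, the increment of $\mu Y_t/4$ is at most
\[
\frac{y_i}2\cdot\frac{\mu E_i}2+\sum_{l\in J_t\setminus\{i\}}\eta\big(V_l^{(i)}-V_l\big)\frac{E_l}{4m(t)}.
\]
The matrices $\mu E_i/2$ and $E_l/(4m(t))$ in this expression sum to at most $I$. Also $e^{y/2}-1\le y$ for $0\le y\le2$. By Lemma \ref{Lem_trace}, the expected increment of $\Phi_t$ is at most
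\[
\frac\mu4\Big(2y_ip_i+\frac1\eta\sum_{l\in J_t\setminus\{i\}}(R_{il}-1)p_l\Big).
\]
Each $i\in J_t$ rings at rate one, and $\dot\Phi_t=\frac\mu4\sum_{l\in J_t}\dot V_lp_l$ between rings. By \eqref{Eq_drift}, the total drift of $\Phi_t$ before time $\zeta$ is at most
\[
\frac\mu4\cdot\frac{3K}\eta\sum_{l\in J_t}p_l\le\frac{3K}{4m(t)}\cdot2m(t)\,\Phi_t\le2K\Phi_t.
\]
The change of phase does not increase $\Phi_t$, and there are at most $\nu$ jumps. So $e^{-2K(t\wedge\zeta)}\Phi_{t\wedge\zeta}$ is a nonnegative local supermartingale, and $\E\Phi_\zeta\le2ne^{2Kt_1}\le e^{(2K+1)u}$. By Markov's inequality, $Y_\zeta\preceq4(2K+3)u/\mu$ outside an event of probability $e^{-2u}$.

Suppose that this bound holds and that $\Omega\cap\mathcal R$ occurs. Then $\zeta=t_1$ and $W(t_1)\preceq2C_0u$. As $V_l\ge-1$, we have $L_{t_1}\preceq Y_{t_1}+W(t_1)\preceq Cu/\mu$. Now \eqref{Eq_balance} gives
\[
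S_\nu\succeq S(t_1)-W(t_1)\succeq B-C(\mu D+u/\mu).
\]
Finally, $\mu D+u/\mu\le2\sqrt{Du}+4u/\lambda$ and $2e^{-2u}\le e^{-u}$.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem \ref{Theo_main}]
By scaling, assume that $\sigma_*=1$. Multiplying $A$ on the right by the contraction $\sigma_1(\sum_i\Sigma_i)^{-1/2}$ preserves (A) and \eqref{Eq_parameters}, and it does not increase $s_n(A)$. So we may assume that $\sum_i\Sigma_i=\sigma_1^2I$. Put
\[
\beta=\frac{\sigma_2}{\sigma_1},\qquad\delta_*=1-\beta,\qquad Q=\frac{\sigma_1^2\delta_*}\beta.
\]
Then $Q\le\sigma_1^3\le N^{3/2}$, $\Delta^2=\beta\delta_*Q$ and $\delta_*Q^{1/3}=\Delta^{4/3}(\sigma_1\sigma_2)^{-1/3}$. It suffices to prove that for $u\ge3\log(2N)$,
\begin{equation}\label{Eq_goal}
\P\big\{s_n(A)^2<\Delta^2-C\delta_*Q^{1/3}u^{2/3}\big\}\le e^{-u/3}.
\end{equation}
Indeed, for smaller $u$ the bound $2Ne^{-u/3}$ is trivial.

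For $0\le\lambda\le1$ set
\[
\delta(\lambda)=(1-\lambda)\delta_*,\qquad\varphi(\lambda)=\sigma_1^2\delta(\lambda)-\frac{\sigma_2^2\delta(\lambda)}{1-\delta(\lambda)}.
\]
A direct computation gives
\begin{equation}\label{Eq_quadratic}
0\le\Delta^2-\varphi(\lambda)=\frac{\sigma_1^2\delta_*^2\lambda^2}{1-\delta(\lambda)}\le\delta_*Q\lambda^2 .
\end{equation}
Take an independent uniform permutation $\pi$ of $\{1,\dots,N\}$, and put
\[
W_j=\sum_{i>j}\Sigma_{\pi(i)},\qquad F_j(\lambda)=\sum_{i\le j}a_{\pi(i)}a_{\pi(i)}^\top+\delta(\lambda)W_j-\varphi(\lambda).
\]
Let $\mathcal O$ be the event of Corollary \ref{Cor_order} for $E_i=\Sigma_i$, and let
\[
\mathcal G(\lambda)=\{F_j(\lambda)\succeq-\delta_*Q\lambda^2\text{ for all }0\le j\le N\}.
\]
The event $\mathcal G(1)$ always occurs. We claim that for a large constant $C_1\ge12$,
\begin{equation}\label{Eq_halving}
\P\big((\mathcal O\cap\mathcal G(2\lambda))\setminus\mathcal G(\lambda)\big)\le Ne^{-u}\qquad\text{if }\lambda\le\tfrac12\text{ and }Q\lambda^3\ge C_1u.
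\end{equation}

To prove this, take $v_i=a_i$, $\delta_i=\delta(\lambda)$ and $B_0=\sigma_2^2(1-\delta(\lambda))^{-1}I$. Then \eqref{Eq_start} holds, and $S_j=F_j(\lambda)/\delta(\lambda)$. On $\mathcal O\cap\mathcal G(2\lambda)$, \eqref{Eq_quadratic} and $Q\lambda\ge12u$ give
\begin{align*}
F_j(\lambda)&=F_j(2\lambda)+\delta_*\lambda W_j-\big(\varphi(\lambda)-\varphi(2\lambda)\big)\\
&\succeq\delta_*\lambda(W_j-8Q\lambda)\succeq\delta_*\lambda\big(\tfrac14\Vert W_j\Vert-9Q\lambda\big).
\end{align*}
Since $\delta_*/2\le\delta(\lambda)\le\delta_*$, it follows that
\begin{equation}\label{Eq_margin}
S_j\succeq\frac\lambda4\big(\Vert W_j\Vert-72Q\lambda\big)\qquad\text{for all }j.
\end{equation}
Fix $1\le\nu\le N$ and condition on $\pi(\nu+1),\dots,\pi(N)$. The first $\nu$ rows are then a fixed family of independent vectors in uniformly random order. Apply Proposition \ref{Prop_key} to this family, with $\lambda/4$ in place of $\lambda$ and with $D=72Q\lambda$. Here $w_j=\Vert W_j-W_\nu\Vert\le\Vert W_j\Vert$, so \eqref{Eq_margin} implies $\Omega$. Hence on $\mathcal O\cap\mathcal G(2\lambda)$, outside an event of probability $e^{-u}$,
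\[
S_\nu\succeq-C\Big(\sqrt{Q\lambda u}+\frac u\lambda\Big)\succeq-C\big(C_1^{-1/2}+C_1^{-1}\big)Q\lambda^2\succeq-Q\lambda^2,
\]
provided that $C_1$ is large. Since $S_0\succ0$, a union bound over $\nu$ proves \eqref{Eq_halving}.

Let $\lambda_0=(C_1u/Q)^{1/3}$. If $\lambda_0\ge1$, then $\Delta^2\le\delta_*Q\lambda_0^2$ and \eqref{Eq_goal} is trivial. Otherwise choose an integer $p\ge0$ with $\lambda:=2^{-p}\in[\lambda_0,2\lambda_0)$. Then $p\le N$. Applying \eqref{Eq_halving} $p$ times gives
\[
\P(\mathcal G(\lambda)^c)\le(1+N^2)e^{-u}\le e^{-u/3}.
\]
On $\mathcal G(\lambda)$, by \eqref{Eq_quadratic},
\[
A^\top A=F_N(\lambda)+\varphi(\lambda)\succeq\Delta^2-2\delta_*Q\lambda^2\succeq\Delta^2-8\delta_*Q^{1/3}(C_1u)^{2/3}.
\]
This proves \eqref{Eq_goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor_main}]
Let $\sigma_*=1$. Condition \eqref{Eq_parameters} remains true with $\sigma_2'=\sigma_2+\varepsilon\Delta/2$ in place of $\sigma_2$, and $\sigma_2'\ge(\sigma_2+\varepsilon\sigma_1)/2$. Put $\Delta'=\sigma_1-\sigma_2'=(1-\varepsilon/2)\Delta$. If $s_n(A)<(1-\varepsilon)\Delta$, then $s_n(A)^2<(1-\varepsilon/2)\Delta'^2$. This is the event of Theorem \ref{Theo_main} for the new parameters, with
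\[
t^{3/2}=(\varepsilon/2)^{3/2}\Delta'\sqrt{\sigma_1\sigma_2'}\ge c\,\varepsilon^{3/2}\Delta\sigma_1\sqrt{\varepsilon+\sigma_2/\sigma_1}.
\]
The first assertion follows because $\Delta\sigma_1\ge k/2$. For the second we may assume that $0<t<\Delta$. Take $\varepsilon=t/\Delta$ and use $k\ge\Delta^2$.
\end{proof}

\section{Application: A Bai--Yin Law near the Hard Edge}

In this section we prove Theorem \ref{Theo_limit}. We first record a weighted estimate that does not use \eqref{Eq_parameters}. It therefore applies also to irregular profiles in which some rows are heavier than some columns. Its main term $T-X^{-1}$ has the form of Lehner's variational expressions for free spectral edges \cite{Leh}.

\begin{mytheo}\label{Theo_weighted}
Assume \textup{(A)} and $\sum_i\Sigma_i\succ0$. For a deterministic $X\succ0$ put
\[
\delta_i=\frac1{1+\Tr(\Sigma_iX)},\qquad T=\sum_i\delta_i\Sigma_i.
\]
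Let $M>0$ and $\rho\ge0$ satisfy $\delta_i\Sigma_i\preceq T/M$ for all $i$ and $T-X^{-1}\preceq\rho T$. Let $u\ge\log(2N)$. On an extension of the probability space there is a random $\hat B\succ0$ such that $\E\det(I+U\hat B^{-1})\le\det(I+UX)$ for every deterministic $U\succeq0$, and with probability at least $1-e^{-u}$,
\[
A^\top A\succeq\hat B+T-X^{-1}-C\Big(\sqrt{\frac{\rho u}M}+\frac uM\Big)T.
\]
\end{mytheo}

\begin{proof}
Take $\nu=N$, $v_i=\sqrt{M\delta_i}\,T^{-1/2}a_i$ and $B_0=MT^{-1/2}X^{-1}T^{-1/2}$. Then $E_i\preceq I$, $\sum_iE_i=MI$, $B_0\succeq(1-\rho)M$, and \eqref{Eq_start} holds with equality. On the event of Corollary \ref{Cor_order}, used with $2u$,
\[
S_j\succeq B_0-M+W_j\succeq\tfrac14(w_j-4\rho M-96u).
\]
Apply Proposition \ref{Prop_key} with $\lambda=1/4$, $D=4\rho M+96u$ and $2u$ in place of $u$. Since
\[
M^{-1}T^{1/2}S_NT^{1/2}=A^\top A+X^{-1}-T,
\]
the theorem follows with $\hat B=M^{-1}T^{1/2}BT^{1/2}$.
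\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo_limit}]
Corollary \ref{Cor_main} gives the lower bound. It remains to show that $\P\{s_n(A)^2\ge(1+\varepsilon_0)\Delta^2\}\to0$ for each $\varepsilon_0>0$. Let $\sigma_*=1$, $d_1=\sigma_1^2$ and $d_2=\sigma_2^2$. Then $nd_1=Nd_2$, $d_2\le n$ and $k=d_1-d_2\to\infty$. Passing to a subsequence, we may assume that
\[
\vartheta:=\frac{\Delta^2}k=\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\longrightarrow\vartheta_0\in[0,1].
\]
If $\vartheta_0=1$, then $\Delta^2\sim d_1$. The squared length of the first column of $A$ has mean $d_1$ and variance at most $\kappa d_1$, so Chebyshev's inequality finishes the proof.

Assume that $\vartheta_0<1$. Then
\begin{equation}\label{Eq_orders}
\Delta^2d_2=k^2(1-\vartheta)^2/4\quad\text{is of order }k^2.
\end{equation}
Fix $w>0$, and put $z=w\Delta^2$, $G=(A^\top A+z)^{-1}$ and $g(w)=n^{-1}\Tr G$. Let $x=x(w)$ be the positive solution of
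\begin{equation}\label{Eq_MP}
zx+\frac{d_1x}{1+d_2x}=1.
\end{equation}
Equivalently, $zd_2x^2+(z+k)x=1$. Solving this equation shows that
\[
kx(w)\longrightarrow y(w):=\frac2{1+\vartheta_0w+\sqrt{(1+w)(1+\vartheta_0^2w)}}.
\]
We shall prove that $kg(w)\to y(w)$ in $L_1$.

\emph{Lower bound on the mean.} Let $G_i=(A^\top A-a_ia_i^\top+z)^{-1}$ and $q_i=a_i^\top G_ia_i$. Then $n-z\Tr G=\sum_iq_i/(1+q_i)$. The matrix $G_i-G$ is positive semidefinite, of rank at most one and of norm at most $1/z$. Hence
\[
\frac1N\sum_i\E q_i\le\frac{d_1}N\,\E\Tr G+\frac1z=d_2\bar x,\qquad\text{where }\bar x=\E g(w)+\frac1{zd_2}.
\]
Jensen's inequality gives $1\le z\bar x+d_1\bar x/(1+d_2\bar x)$. So $\bar x\ge x$ by \eqref{Eq_MP}. As $k/(zd_2)\to0$ by \eqref{Eq_orders}, we obtain $\liminf\E\,kg(w)\ge y(w)$.

\emph{Upper bound.} Fix $0<w'<w$ and $0<\varepsilon<1$, and let $x'=x(w')$. Apply Theorem \ref{Theo_weighted} with $X=x'I$ and $u=2\log(2N)$. Here $T=d_1/(1+d_2x')$ and $T-X^{-1}=-w'\Delta^2$, so we may take $M=d_1$ and $\rho=0$. The error term is at most
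\[
\frac{Cu}{d_2x'}=O\Big(\frac{u\Delta^2}k\Big)=o(\Delta^2).
\]
Thus eventually $G\preceq\hat B^{-1}$ on an event $\mathcal E$ of probability at least $1-(2N)^{-2}$. Since $\varepsilon zG\preceq\varepsilon$, on $\mathcal E$ we have
\[
\exp\big((1-\varepsilon)\varepsilon zn\,g(w)\big)\le\det(I+\varepsilon zG)\le\det(I+\varepsilon z\hat B^{-1}).
\]
The last quantity has mean at most $e^{\varepsilon znx'}$. Using $s_+\le e^s$ on $\mathcal E$ and $g(w)\le1/z$ off $\mathcal E$, we get
\[
\E\big((1-\varepsilon)kg(w)-kx'\big)_+\le\frac k{\varepsilon zn}+\frac k{z(2N)^2}\longrightarrow0,
\]
by \eqref{Eq_orders} and $d_2\le n\le N$. Letting $\varepsilon\downarrow0$ and $w'\uparrow w$ gives $\E(kg(w)-y(w))_+\to0$. Together with the lower bound on the mean, this proves the convergence in $L_1$.

\emph{Location of the edge.} Suppose that $\P\{s_n(A)^2\ge(1+\varepsilon_0)\Delta^2\}$ does not tend to zero. Along a further subsequence we can then choose realizations of $A$ for which $s_n(A)^2\ge(1+\varepsilon_0)\Delta^2$ and $kg(w)\to y(w)$ for all rational $w>0$. For these realizations the functions
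\[
kg(w)=\frac k{n\Delta^2}\sum_{j=1}^n\frac1{s_j(A)^2/\Delta^2+w}
\]
are analytic on $\mathbb C\setminus(-\infty,-1-\varepsilon_0]$. On each compact subset they are bounded by a constant times $kg(1)$. By Vitali's theorem, $y$ extends analytically to this domain. Then $2/y(w)-1-\vartheta_0w$ is meromorphic near $w=-1$. Its square is $(1+w)(1+\vartheta_0^2w)$, which has a simple zero at $-1$. This is a contradiction.
\end{proof}

\section{Discussion}\label{Section_discussion}

We finish with a lower bound on the deviation probability. The example is block diagonal, like the extremal example for the spectral norm in \cite{BrvH2}.

\begin{myprop}\label{Prop_sharp}
Let $d_1>d_2\ge2$ be integers, and let $A$ be block diagonal with $N/d_1$ independent $d_1\times d_2$ standard Gaussian blocks. Thus $\sigma_1^2=d_1$, $\sigma_2^2=d_2$, $\sigma_*=1$ and $k=d_1-d_2$. For a universal constant $C$,
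\[
\P\{s_n(A)\le\Delta/2\}\ge1-\exp\Big(-\frac N{d_1}e^{-Ck}\Big).
\]
\end{myprop}

\begin{proof}
Write one block as $Z=(g,H)$, where $g$ is its first column. Let $x=(1,-H^+g)$, where $H^+$ is the pseudoinverse. Then $Zx$ is the projection of $g$ onto the orthogonal complement of the range of $H$. So $\Vert Zx\Vert_2^2$ has the $\chi^2_{k+1}$ distribution and is independent of $x$. By Hotelling's formula, $\Vert H^+g\Vert_2^2$ is distributed as a ratio $\chi^2_{d_2-1}/\chi^2_{k+2}$ of independent variables. Hence $\Vert x\Vert_2^{-2}$ has a beta distribution with mean $(k+2)/(d_1+1)$, and it is at most $6k/d_1$ with probability at least $1/2$.

Independently, $\Vert Zx\Vert_2^2\le k/96$ with probability at least $e^{-Ck}$. When both events occur,
\[
s_{d_2}(Z)^2\le\frac{k^2}{16d_1}\le\frac{\Delta^2}4.
\]
The claim follows from the independence of the blocks, after enlarging $C$.
\end{proof}

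If $d_1\le\sqrt N$ and $k\le c\log N$ with a small constant $c$, this probability tends to one. So the order $\log N$ in Theorem \ref{Theo_limit} cannot be lowered, and Theorem \ref{Theo_main} needs a prefactor that grows with $N$. The proposition also shows that the exponent in Corollary \ref{Cor_main} has the right order in $k$ at $\varepsilon=1/2$, however close $d_2$ is to $d_1$.

Our bounds have three limitations. They give no information when $k$ is smaller than a multiple of $\log N$, and so they do not bound $s_n(A)$ for square matrices. They do not contain a small ball factor $(C\varepsilon)^{ck}$ for the event $\{s_n(A)\le\varepsilon\Delta\}$, which \cite{RV} provides for identically distributed subgaussian entries up to an exponentially small term. Finally, the constants depend on $\kappa$, so sparse Bernoulli entries as in \cite{DZ} are not covered uniformly in their density.

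\end{document}
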